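\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cc}{\textsc{CongestedClique}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Zb}{\mathbb{Z}_b}

\title{Distributed Counting Is Harder than Sampling:\\ Unconditional Bounds for Local Gibbs Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobel (arXiv 2025) approximates the partition function of a fast mixing local Gibbs distribution within multiplicative error $\epsilon$ in $\tO(n^{1/3}/\epsilon^2)$ \cc{} rounds, and asks whether the dependence on $\epsilon$ can be reduced. We show that the optimal dependence is $1/\epsilon$. Suppose the graph and edge constraints are public, while the vertex constraints, over a polynomial size alphabet, are private. Then the round complexity is $\tilde\Theta(1/\epsilon)$ in the \cc{} and $\tilde\Theta(\sqrt n/\epsilon)$ in its broadcast version. An unknown graph of maximum degree $\Delta$ costs $O(\Delta)$ further rounds.

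For colorings we obtain both upper bounds on unknown graphs, with no further cost. This holds for $q\ge\alpha\Delta$ colors when $\alpha>2$, and for every $\alpha>1$ by a recent preprint on optimal mixing. It also holds for lists that have at least $\alpha\Delta$ colors, $\alpha>2$, and contain a constant fraction of the palette. For $\epsilon\ge n^{-1/2}$, counting such list colorings takes $\tilde\Theta(\sqrt n/\epsilon)$ broadcast rounds, and counting $q$-colorings in any constant number $p\ge2$ of streaming passes takes $\tilde\Theta(n^{3/2}/\epsilon)$ bits. In contrast, sampling takes $\tO(1)$ rounds, or one pass and $\tO(n)$ bits. All of our lower bounds are unconditional. Our algorithms use unbounded local computation.
\end{abstract}

\section{Introduction}
Jerrum, Valiant, and Vazirani \cite{JVV} proved that approximate counting and approximate sampling are polynomially equivalent for self-reducible problems. Here approximating a count $Z$ means returning a value in $[(1-\epsilon)Z,(1+\epsilon)Z]$ with probability at least $3/4$. For a Gibbs distribution on $n$ vertices, the standard reductions use $\tO(n/\epsilon^2)$ samples \cite{SVV}, and these can be drawn in parallel \cite{LYZ,HKLYZ}.

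A polynomial factor is a large loss in distributed computing, where one sample often takes only $O(\log n)$ rounds \cite{FSY,FG,FHY}. Sobel \cite{Sobel} recovered part of this loss in the \cc{} by simulating $n$ Markov chains together, which gives an $\tO(n^{1/3}/\epsilon^2)$ round counting algorithm. That paper closes by asking whether either factor can be reduced. Its lower bound is conditional on the hardness of triangle detection and applies only when $\epsilon\le 1/(32n^2)$. This leaves open how much of the overhead of counting over sampling is necessary.

We find that, in several settings, the necessary overhead is the square root of the usual one. On a known graph, the sampling approach takes $\tO(1/\epsilon^2)$ \cc{} rounds or $\tO(n/\epsilon^2)$ broadcast rounds. The true complexities are $\tilde\Theta(1/\epsilon)$ and $\tilde\Theta(\sqrt n/\epsilon)$.

The algorithms start by writing $\ln Z$ as the mean of a single function of the Markov chain's proposals, with variance $\tO(n)$. A machine that holds $R$ sets of proposals from every vertex can average this function over all $R^n$ combinations. Averaging divides the variance by $R^2$, apart from one term for each vertex, and each vertex can estimate and subtract its own term. The lower bounds hide an inner product in the partition function, at the scale of its random fluctuations.

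\subsection{Main Results}
Throughout, $1/\poly(n)\le\epsilon\le1/2$. Our first result applies to the fast mixing local Gibbs distributions of \cite{Sobel}, which we recall in Section~\ref{sec:prelim}. Their edge constraints are public, and each vertex constraint is known only to its vertex.

\begin{theorem}\label{thm:upper}
The partition function of a fast mixing local Gibbs distribution can be approximated in $\tO(\Delta+1/\epsilon)$ \cc{} rounds, and in $\tO(\Delta+\sqrt n/\epsilon)$ broadcast rounds. The term $\Delta$ is not needed when the graph is known to all machines.
\end{theorem}

On known graphs both bounds are optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
Approximating the partition function of a fast mixing local Gibbs distribution requires $\Omega\big(\frac{1}{\epsilon\log^3n}\big)$ \cc{} rounds and $\Omega\big(\frac{\sqrt n}{\epsilon\log^3n}\big)$ broadcast rounds. This holds even when the graph and $Z(0)$ are known, the mixing time is $O(\log n)$, and the alphabet has size $O(n/\epsilon)$.
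\end{theorem}

These two theorems concern models in which the vertices hold substantial private data, such as lists or local evidence. For $q$-colorings the unknown graph is the entire input, and we need a second algorithm. It removes the factor $n^{1/3}$ as well as one factor of $1/\epsilon$.

\begin{theorem}\label{thm:color}
Fix $\delta>0$. Let each vertex $v$ have a list $L_v\subseteq[q]$ with $|L_v|\ge\Delta+\delta q$, where $q\le\poly(n)$. Suppose that Glauber dynamics for these lists mixes in $\tO(n)$ steps on every spanning subgraph of the input graph. Then the number of list colorings can be approximated in $\tO(1/\epsilon)$ \cc{} rounds, and in $\tO(\sqrt n/\epsilon)$ broadcast rounds. If every list is $[q]$, it can also be approximated in two streaming passes with $\tO(n^{3/2}/\epsilon)$ bits.
\end{theorem}

Glauber dynamics mixes in $O(n\log n)$ steps when all lists have at least $\alpha\Delta$ colors for a constant $\alpha>2$ \cite{Jerrum,BD}. A recent preprint \cite{Optimal} proves optimal, that is $O(n\log n)$, mixing for $q$-colorings with $q\ge\alpha\Delta$, for every constant $\alpha>1$ and all sufficiently large $\Delta$. Graphs of bounded degree can simply be collected, so with that result Theorem~\ref{thm:color} covers $q$-colorings for every $\alpha>1$.

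Under the hypotheses of Theorem~\ref{thm:color}, a sample costs only $\tO(1)$ broadcast rounds, or one pass and $\tO(n)$ bits. Counting is much harder, even at constant $\epsilon$ and with any constant surplus of colors.

\begin{theorem}\label{thm:colorlower}
Fix any $\alpha>2$. Each bound below holds for a suitable $q=O(n)$, on instances in which every vertex may use at least $\max\{\alpha\Delta,\Delta+q/2\}$ colors.
\begin{enumerate}
\item[(a)] Approximately counting list colorings requires $\Omega(\min\{n,\sqrt n/\epsilon\}/\log n)$ broadcast rounds.
\item[(b)] Approximately counting $q$-colorings in $p$ passes requires $\Omega(\min\{n^2,n^{3/2}/\epsilon\}/p)$ bits.
\item[(c)] Approximately counting $q$-colorings requires $\Omega(\min\{n,(n/\epsilon^2)^{1/3}\}/\log n)$ broadcast rounds, even on bipartite graphs.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Theorem~\ref{thm:color} up to logarithmic factors when $\epsilon\ge n^{-1/2}$ and $p\ge2$ is constant. Part (c) leaves a gap.

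\subsection{Related Work}
The closest work to Theorem~\ref{thm:upper} in technique is by Gopalan, Meka, Raghavendra, Singhal, and Wigderson \cite{GMRSW}. Their debiasing protocol lets two players estimate the mean of a bounded function under a product of private distributions, with communication linear in $1/\epsilon$, and they show that this is optimal. Lemma~\ref{lem:debias} is an $n$-player form of their idea. Averaging over all combinations of samples is a classical use of U-statistics \cite{Hoeffding,KCJ}. Our coloring algorithm also borrows from palette sparsification \cite{ACK} and from random partitions of the vertices and palette \cite{CFGUZ}, both developed for finding a single coloring.

Our lower bounds rest on the Gap-Hamming problem \cite{CR}, through an inequality of Hadar, Liu, Polyanskiy, and Shayevitz \cite{HLPS}. The step from two players to many, using conditional independence and anti-concentration, follows Woodruff and Zhang \cite{WZ}. Drucker, Kuhn, and Oshman \cite{DKO} showed that strong \cc{} lower bounds for graph problems would imply new circuit lower bounds. Theorem~\ref{thm:lower} avoids this barrier because a vertex constraint in its hard instance takes $\tilde\Theta(n/\epsilon)$ bits to describe.

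In the \textsc{Local} model, where messages are unbounded, Feng and Yin \cite{FY} showed that approximate sampling and approximate inference are equivalent up to polylogarithmic factors for self-reducible instances. In the sequential setting, recent work gives subquadratic counting algorithms for several spin systems \cite{AFFGW,CCLZ}.

\section{Technical Preliminaries}\label{sec:prelim}
\subsection{Congested Clique and Streaming}
In the \cc{} there is one machine for each vertex, and it initially knows its incident edges and its private input. In a round, each machine performs unbounded computation and sends an $O(\log n)$ bit message to each other machine. In a \emph{broadcast round} it must send the same message to all of them. One designated machine produces the output.

A streaming algorithm makes passes over the edges in an arbitrary order. We again allow unbounded computation, and charge for the bits kept between consecutive edges.

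We call a quantity \emph{negligible} if it can be made smaller than any fixed inverse polynomial in $n$ by adjusting constants. The real numbers we transmit are polynomially bounded, so rounding them to $O(\log n)$ bits causes negligible error. Approximating $Z$ is equivalent to estimating $\ln Z$ within $\Theta(\epsilon)$. The success probability can be raised to any constant below one by taking a median.

\subsection{Local Gibbs Distributions}
\begin{definition}[Local Gibbs Distribution, after \cite{Sobel}]
Let $\mathcal A$ be an alphabet of size $\poly(n)$. Each vertex has a set $L_v\subseteq\mathcal A$ of allowed labels and an energy function $H_v$ on labels. Each edge has a set of allowed label pairs and an energy function $H_e$ on pairs. Energies are nonnegative integers, and the total energy $H(\sigma)$ of a labeling is at most $h=\poly(n)$. At inverse temperature $\beta$, an allowed labeling $\sigma$ has probability $e^{-\beta H(\sigma)}/Z(\beta)$.
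\end{definition}

The pair $(L_v,H_v)$ is private to $v$. The constraint that a pair of vertices carries, if it is an edge, is public. Each vertex is also given its label in some allowed initial labeling.

We are given $0\le\beta_0<\beta_1\le\poly(n)$ and one of $Z(\beta_0),Z(\beta_1)$, and must approximate the other. This includes the case $\beta_1=\infty$ with $Z(\infty)\ge1$, since $0\le Z(\beta)-Z(\infty)\le|\mathcal A|^ne^{-\beta}$. We will use the identities
\begin{equation}\label{eq:thermo}
\frac{d}{d\beta}\ln Z(\beta)=-\E_\beta H,\qquad \frac{d}{d\beta}\E_\beta H=-\Var_\beta H .
\end{equation}

\subsection{Distributed Sampling}
The distributed Metropolis-Hastings chain \cite{FSY,FG,FHY,Sobel} moves from a labeling $X$ as follows. Each vertex $v$ is active with a fixed probability. If active, it proposes a label $\sigma_v\in L_v$ with probability proportional to $e^{-\beta H_v(\sigma_v)}$. Let $A_e$ be $e^{-\beta H_e}$ on allowed pairs and zero elsewhere, rescaled to have maximum one. The edge $e=uv$ passes with probability
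\[A_e(X_u,\sigma_v)\,A_e(\sigma_u,X_v)\,A_e(\sigma_u,\sigma_v),\]
where a factor with a missing proposal is omitted. An active vertex adopts its proposal if all its edges pass. We call the distribution \emph{fast mixing} if this chain has mixing time $\tO(1)$ throughout $[\beta_0,\beta_1]$.

For list colorings we use Glauber dynamics, which gives a random vertex a uniformly random available color. If it mixes in $\tO(n)$ steps, then its relaxation time is $\tO(n)$ \cite[Chapter 12]{LP}. Every function $F$ of a uniformly random coloring then satisfies
\begin{equation}\label{eq:poincare}
\Var F\le \tO(1)\sum_v\E\Var_vF ,
\end{equation}
where $\Var_v$ is the variance conditional on all colors except that of $v$. By tensorization, (\ref{eq:poincare}) also holds for a function of several independent colorings, with the sum taken over the vertices of all of them.

\subsection{The Hoeffding Decomposition}
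A function $f$ of independent random variables has a unique expansion $f=\sum_Sf_S$ in which $f_S$ depends only on the variables in $S$ and has mean zero in each of them \cite{Hoeffding}. The terms are orthogonal, so $\Var f=\sum_{S\ne\emptyset}\|f_S\|^2$. All norms of random variables are $L^2$ norms.

\subsection{Estimating Inner Products}
We use the following result of \cite{HLPS}. Let $(g_i,g_i')_{i\le N}$ be independent pairs of standard Gaussians with correlation $\rho$. Alice holds $g$, Bob holds $g'$, and they exchange at most $k$ bits interactively. If $P_\rho$ is the law of the transcript, then
\begin{equation}\label{eq:hlps}
D_{\mathrm{KL}}(P_\rho\,\|\,P_0)\le\rho^2k .
\end{equation}
This gives a version of the Gap-Hamming bound that allows a rotation. Fix $\eta=10^{-3}$.

\begin{lemma}\label{lem:gh}
Let $M$ be an $N\times N$ orthogonal matrix. Alice and Bob hold independent uniform vectors $x,y\in\{\pm1\}^N$. If one of them estimates $J=x^{\top}My/\sqrt N$ within $\eta$ with probability at least $1-\eta$, then they exchange at least $N/512-1$ bits.
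\end{lemma}
\begin{proof}
Let $\psi\in[-1,1]$ be a function of a $k$-bit transcript on the Gaussian inputs. By (\ref{eq:hlps}) and Pinsker's inequality, $|\E_\rho\psi-\E_0\psi|\le|\rho|\sqrt{2k}$. The likelihood ratio of the inputs has derivative $\langle g,g'\rangle$ at $\rho=0$. For independent $g,g'$ and $I=\langle g,g'\rangle/\sqrt N$ we therefore have
\[\E[\psi I]\le\sqrt{2k/N}.\]
Averaging over coins extends this to randomized protocols.

Run the given protocol on the uniform vectors $x=\operatorname{sign}(g)$ and $y=\operatorname{sign}(M^\top g')$, and let $\hat J$ be its estimate. Both $\E[xg^\top]$ and $\E[Myg'^\top]$ equal $\sqrt{2/\pi}$ times the identity, so $\E[JI]=2/\pi$. Also $\|I\|=1$. For each $y$, $J$ is a signed sum whose coefficients form a unit vector, so $\E J^4\le3$.

Let $[a]$ denote $a$ truncated to $[-4,4]$. Since $|J-[J]|\le J^2/16$, we get $\|J-[J]\|\le0.11$. The assumption gives $\|[J]-[\hat J]\|\le\eta+8\sqrt\eta\le0.26$. Hence $\E\big[[\hat J]I\big]\ge1/4$. With one more bit, the player holding $\hat J$ announces a random sign $\psi$ of mean $[\hat J]/4$. The extended protocol has $\sqrt{2k/N}\ge1/16$.
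\end{proof}

\section{Our Results}
\subsection{Counting for Local Gibbs Distributions}
After $\Delta$ broadcast rounds all machines know the graph, so we assume this from now on. We first replace the whole cooling schedule by one function.

\begin{lemma}\label{lem:seed}
After $O(1)$ broadcast rounds, each vertex $v$ knows a distribution $\nu_v$ on seeds of $\tO(1)$ bits, and all machines know a polynomially bounded function $f$ of $n$ seeds, with the following property. For independent seeds $\omega_v\sim\nu_v$, the mean of $f$ differs negligibly from $\ln(Z(\beta_0)/Z(\beta_1))$, and $\Var f=O(n\log^2n)$.
\end{lemma}
\begin{proof}
We first encode one proposal for all temperatures at once. Vertex $v$ draws independent standard Gumbel variables $\Gamma_a$ for $a\in L_v$. The label maximizing $\Gamma_a-\beta H_v(a)$ has the proposal distribution at $\beta$. Sort the labels by increasing energy. For $\beta\ge0$ the maximizer must be a \emph{record}, meaning that its $\Gamma_a$ exceeds all earlier ones.

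The $i$th label is a record with probability $1/i$, independently of the others. So there are $O(\log n)$ records, except with negligible probability. We keep the triples $(a,H_v(a),\Gamma_a)$ of at most that many records, with $\Gamma_a$ rounded to $O(\log n)$ bits. For each fixed $\beta$ this changes the proposal with negligible probability. The seed $\omega_v$ consists of $T=\tO(1)$ independent encodings.

The vertices broadcast their initial labels and the energies of those labels. Let $X^\beta$ be the state after $T$ transitions at inverse temperature $\beta$, using the proposals in $\omega$. We choose $T$ so that $X^\beta$ has negligible total variation distance from the Gibbs distribution. Define
\[f(\omega)=\int_{\beta_0}^{\beta_1}\E\big[H(X^\beta)\,\big|\,\omega\big]\,d\beta ,\]
where the expectation is over activations and edge coins. Every machine can evaluate $f$, and (\ref{eq:thermo}) gives its mean.

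By Minkowski's inequality, the standard deviation of $f$ is at most $\int\sqrt{\Var_\beta H}\,d\beta$ plus a negligible term. Put $u(\beta)=\E_\beta H-\min H+1/(1+\beta_1)$, so that $u'=-\Var_\beta H$. Since $1\le Z(\beta)e^{\beta\min H}\le|\mathcal A|^n$, we have $\int u\le n\ln|\mathcal A|+1$. By Cauchy-Schwarz,
\[\Big(\int\sqrt{-u'}\Big)^2\le\int u\cdot\int\frac{-u'}{u}\le(n\ln|\mathcal A|+1)\ln\big(1+h(1+\beta_1)\big)=O(n\log^2n).\qedhere\]
\end{proof}

A \emph{batch} consists of $R\ge2$ independent seeds from each vertex. Take a main batch and an independent pilot batch, and let $\hat\nu_v$ and $\hat\nu'_v$ be the empirical distributions of the seeds of $v$ in them. Writing $\nu(g)$ for the mean of $g$ under $\nu$, define
\[g_v(\omega_v)=\int f\,\prod_{w\ne v}d\hat\nu'_w,\qquad
Y=\int f\,\prod_vd\hat\nu_v-\sum_v\big(\hat\nu_v(g_v)-\nu_v(g_v)\big).\]

\begin{lemma}\label{lem:debias}
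Conditional on the pilot batch, $Y$ has mean $\E f$. Moreover $\E(Y-\E f)^2\le3\Var f/R^2$.
\end{lemma}
\begin{proof}
The first claim holds by linearity. For the second, note that $g_v-\nu_v(g_v)=f_{\{v\}}+d_v$, where
\[d_v=\sum_{S\ni v,\ |S|\ge2}\int f_S\prod_{w\in S\setminus\{v\}}d\hat\nu'_w .\]
It follows that
\[Y-\E f=\sum_{|S|\ge2}\int f_S\prod_{v\in S}d\hat\nu_v-\sum_v\hat\nu_v(d_v).\]
Given the pilot batch, all terms on the right are orthogonal. The term for $S$ is an average of $R^{|S|}$ values of $f_S$. Any two of these use different seeds of some vertex and so are uncorrelated. The term therefore has second moment $R^{-|S|}\|f_S\|^2$.

The same argument gives $\E\,\nu_v(d_v^2)=\sum_{S\ni v,|S|\ge2}R^{1-|S|}\|f_S\|^2$, and averaging over the main seeds of $v$ divides this by $R$. Altogether,
\[\E(Y-\E f)^2=\sum_{|S|\ge2}(1+|S|)R^{-|S|}\|f_S\|^2\le3\Var f/R^2.\qedhere\]
\end{proof}

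\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In the broadcast model, the vertices announce both batches in $\tO(R)$ rounds. Each vertex knows its own $\nu_v$, so it can then announce $\hat\nu_v(g_v)-\nu_v(g_v)$. Everyone now knows $Y$. By the two lemmas and Chebyshev's inequality, $R=O(\sqrt n\log n/\epsilon)$ suffices.

In the \cc{}, the vertices broadcast one pilot batch and send a fresh main batch to each machine. This again takes $\tO(R)$ rounds. Each machine computes the first term of $Y$ for the batch it received. Each vertex computes the sum of its corrections over all $n$ batches. The output machine collects these $2n$ numbers and obtains the average of $n$ copies of $Y$. Given the pilot batch, the copies are independent with mean $\E f$. Their average has mean squared error $O(\log^2n/R^2)$, so $R=O(\log n/\epsilon)$ suffices.
\end{proof}

\subsection{Counting Colorings of an Unknown Graph}
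If each vertex proposed $R$ independent colors, it could conflict with about $R^2$ neighbors, and reporting those edges would cancel the gain. We will correlate the proposals so that only $\tO(R)$ edges per vertex matter. Symmetry will then take the place of independence in the variance bound.

\subsubsection{A Symmetric Estimator}
Let $\Sigma$ be a set of \emph{symbols} with $q\le|\Sigma|\le2q$. Give each color one \emph{slot} and each vertex $\tO(1)$ slots, and fill the slots with independent uniform symbols $\xi_i$. The \emph{entry} of a pair of vertices records whether they are adjacent. The entry of a vertex and a color records whether the color is in the vertex's list. Let $Z$ be the number of list colorings of the input graph $G$.

\begin{lemma}\label{lem:sym}
Assume the hypotheses of Theorem~\ref{thm:color} and $\delta q\ge2$. There is a polynomially bounded function $f(\xi)$, invariant under permutations of $\Sigma$, such that:
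\begin{enumerate}
\item $\E f$ differs negligibly from $\ln Z$, and $\Var f=\tO(n)$;
\item $f(\xi)$ can be computed from $\xi$, the list sizes, and the entries of pairs that hold a common symbol;
\item the conditional expectation of $f$ given the color slots has negligible variance.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G_t$ keep each edge of $G$ independently with probability $t$. For an edge $e\in G\setminus G_t$, let $P_e$ be the probability that $e$ is monochromatic in a uniform list coloring of $G_t$. Every vertex always has at least $\delta q$ available colors, so $P_e\le1/(\delta q)\le1/2$. Adding $e$ multiplies the number of colorings by $1-P_e$. Hence
\[\frac{d}{dt}\E\ln Z(G_t)=\frac1{1-t}\,\E\sum_{e\in G\setminus G_t}\ln(1-P_e).\]
Let $M_k$ count the edges of $G\setminus G_t$ that are monochromatic in each of $k$ independent uniform colorings of $G_t$. Expanding the logarithm gives
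\begin{equation}\label{eq:russo}
\ln Z=\sum_v\ln|L_v|-\int_0^{1}\frac{dt}{1-t}\sum_{k\ge1}\frac{\E M_k}{k}.
\end{equation}
We restrict to $k=O(\log n)$ and $t\le1-1/\poly(n)$, at negligible cost.

Next we generate the colorings from $\xi$. Let $\Lambda=O(\log n)$ be such that, except with negligible probability, no symbol is held by more than $\Lambda$ colors. To make a proposal, a vertex reads its next unused slot. It proposes each color holding that symbol with probability $1/\Lambda$, and otherwise proposes nothing. Given any such filling of the color slots, proposals are independent, and each color has probability exactly $1/(\Lambda|\Sigma|)$.

A vertex obtains a uniform available color by proposing until it finds one. Each attempt succeeds with probability at least $\delta/(2\Lambda)$. We use this step first to color the vertices greedily and then to run Glauber dynamics for $\tO(n)$ steps. If a symbol is overloaded or a vertex runs out of slots, we use the value zero for $M_k$. The simulated $M_k$ has negligible total variation distance from the true one.

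Define $f(\xi)$ by the truncated form of (\ref{eq:russo}), with $\E M_k$ replaced by the expectation of the simulated $M_k$ given $\xi$. The simulation depends only on which slots hold equal symbols, so $f$ is invariant. Two vertices can only conflict if they hold a common symbol, and a vertex can only propose a color whose symbol it holds. This gives property 2. Property 3 holds because the law of the proposals is the same for all fillings of the color slots with no overloaded symbol.

It remains to bound the variance. Fix $G_t$, and let $d_v\le q$ be the degree of $v$ in $G\setminus G_t$. Let $B_v$ count how many of these $d_v$ edges are monochromatic in one uniform coloring of $G_t$. Then
\[\E B_v^2\le \frac{d_v}{\delta q}+\frac{d_v^2}{(\delta q)^2}=O(d_v/q).\]
In any one of the $k$ colorings, the part of $M_k$ that depends on the color of $v$ lies between $0$ and $B_v$. So (\ref{eq:poincare}) gives $\Var(M_k\mid G_t)=\tO(\sum_vd_v/q)$. The mean of $\sum_vd_v/q$ over $G_t$ is at most $(1-t)n$. Applying Minkowski's inequality over $G_t$, $k$ and $t$, the standard deviation of $f$ is at most
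\[\tO(1)\int_0^1\frac{\sqrt{(1-t)n}}{1-t}\,dt=\tO(\sqrt n).\qedhere\]
\end{proof}

\subsubsection{Algorithm}
Let $R\ge C\log n$ for a large constant $C$. If $R\ge q$, the whole input can be broadcast in $O(R)$ rounds or stored in $\tO(nR)$ bits. So assume $R<q$, and put $b=\lceil q/R\rceil$.

\paragraph*{Rows and Columns}
Take $\Sigma=[R]\times\Zb$ and write $\xi_i=(r_i,z_i)$. We call $r_i$ the row and $z_i$ the column of slot $i$. The algorithm draws only the columns, and averages over the rows exactly.

The \emph{report} for $z$ lists the edges, and the list memberships, of all pairs that hold a common column. Since $\Delta/b\le q/b\le R$, the Chernoff bound shows that each vertex contributes $\tO(R)$ bits, except with negligible probability. By Lemma~\ref{lem:sym}, the report and the list sizes determine $\E[f\mid z]$.

\paragraph*{Correcting Pairs}
Let $z'$ be an independent pilot choice of columns, and put
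\[\chi_{ij}=\frac R{R-1}\big(R\,\ind[r_i=r_j]-1\big).\]
Number the slots with the vertex slots first. For a vertex slot $i$ and any slot $j>i$, obtain $z^{ij}$ from $z'$ by placing $i$ and $j$ in a common column. We use column $z'_j$ in the distributed algorithms and column $0$ in the streaming algorithm. Define
\[\hat D_{ij}=\E_r\big[f(r,z^{ij})\,\chi_{ij}\big],\qquad
Y=\E[f\mid z]-\frac1R\sum_{i<j}\hat D_{ij}\Big(\ind[z_i=z_j]-\frac1b\Big),\]
where $\hat D_{ij}=0$ if both slots belong to colors.

\subsubsection{Analysis}
We need an elementary estimate. Throw $s$ nonzero elements of $\Zb$ independently into $R$ uniform rows. Let $p_s$ be the largest probability that the vector of row sums equals a prescribed target, over all choices of the elements and the target.

\begin{lemma}\label{lem:rows}
For $3\le s\le\poly(n)$ we have $p_s=O(R^{-2})$ and $s^2p_{s-2}=O(R^{-1})$.
\end{lemma}
\begin{proof}
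Conditioning on one throw shows that $p_s$ is nonincreasing. Suppose $l\le R/2$ elements are thrown. We may assume that the target has at most $l$ nonzero rows. Call a throw \emph{fresh} if it lands in a previously empty row whose target is zero. Such a row must receive a second element, so success requires at least $\lceil l/2\rceil$ throws that are not fresh. Given the past, a throw fails to be fresh with probability at most $2l/R$. Thus
\[p_l\le2^l(2l/R)^{\lceil l/2\rceil}.\]
Taking $l=3$ proves the first claim. For $1\le l\le R/32$ the bound is at most $32l\,2^{-l}/R$, which proves the second claim for $s-2$ in this range. For larger $l$, monotonicity gives $p_l\le2^{-\lfloor R/32\rfloor}$. This suffices because $R\ge C\log n$.
\end{proof}

\begin{lemma}\label{lem:colorvar}
Conditional on $z'$, $Y$ has mean $\E f$. Moreover $\E(Y-\E f)^2=\tO(n/R^2)$.
\end{lemma}
\begin{proof}
The first claim is immediate. Each Hoeffding component $f_S$ inherits the invariance of $f$ under permutations of $\Sigma$. So $f_{\{i\}}=0$, and $f_{\{i,j\}}=D_{ij}(\ind[\xi_i=\xi_j]-1/|\Sigma|)$ for some constant $D_{ij}$. Therefore
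\begin{equation}\label{eq:split}
Y-\E f=\sum_{|S|\ge3}\E[f_S\mid z]+\frac1R\sum_{i<j}(D_{ij}-\hat D_{ij})\Big(\ind[z_i=z_j]-\frac1b\Big).
\end{equation}
Given $z'$, these terms are orthogonal. Pairs of color slots contribute negligibly, by property 3 of Lemma~\ref{lem:sym}.

Fix $S$ with $s=|S|\ge3$, and take the Fourier expansion in the columns:
\[f_S(r,z)=\sum_{k\in\Zb^S}\phi_k(r)\,e^{2\pi\mathrm{i}\,k\cdot z/b},\qquad\|f_S\|^2=\sum_k\E_r|\phi_k|^2 .\]
Shifting the symbols of one row cyclically is a permutation of $\Sigma$. Hence $\phi_k(r)=0$ unless $(r,k)$ is \emph{balanced}, meaning that the $k_l$ in each row sum to zero in $\Zb$.

The function $\E[f_S\mid z]$ has Fourier coefficients $\E_r\phi_k$. It has mean zero in each $z_l$, $l\in S$, so only vectors $k$ with no zero coordinate occur. For these, Cauchy-Schwarz gives $|\E_r\phi_k|^2\le\Pr_r[\text{balanced}]\,\E_r|\phi_k|^2\le p_s\E_r|\phi_k|^2$. Thus
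\begin{equation}\label{eq:high}
\|\E[f_S\mid z]\|^2\le p_s\|f_S\|^2 .
\end{equation}

Now consider $\hat D_{ij}$, and condition on the common column, which is independent of the columns of the other slots. Since $\chi_{ij}$ has mean zero in each of $r_i$ and $r_j$, only components with $S\supseteq\{i,j\}$ contribute. The component $S=\{i,j\}$ contributes exactly $D_{ij}$. A larger $S$ contributes a function of the $z'_l$, $l\in S\setminus\{i,j\}$, with mean zero in each of them. These contributions are therefore orthogonal.

For one such $S$, consider the Fourier coefficient of its contribution at $k'\in\Zb^{S\setminus\{i,j\}}$. We may assume that $k'$ has no zero coordinate. Writing $k=(k_i,k_j,k')$, the squared modulus of the coefficient is at most
\[\Big(\sum_{k_i,k_j}\E_r|\phi_k\chi_{ij}|\Big)^2\le\Big(\sum_{k_i,k_j}\E_r\big[\chi_{ij}^2\,\ind[\text{balanced}]\big]\Big)\Big(\sum_{k_i,k_j}\E_r|\phi_k|^2\Big).\]
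Balance determines $k_i+k_j$, which leaves $b$ choices of $(k_i,k_j)$. Given one of them and the rows $r_i,r_j$, balance has probability at most $p_{s-2}$. Also $\E\chi_{ij}^2\le2R$. So the first factor is at most $2Rb\,p_{s-2}$, and summing over $k'$ and $S$ gives
\begin{equation}\label{eq:pilot}
\E(\hat D_{ij}-D_{ij})^2\le2Rb\sum_{S\supsetneq\{i,j\}}p_{|S|-2}\|f_S\|^2 .
\end{equation}

The indicator in (\ref{eq:split}) has variance at most $1/b$, and $S$ contains at most $|S|^2/2$ pairs. By (\ref{eq:high}), (\ref{eq:pilot}) and Lemma~\ref{lem:rows}, up to a negligible term,
\[\E(Y-\E f)^2\le\sum_{|S|\ge3}\Big(p_{|S|}+\frac{|S|^2p_{|S|-2}}{R}\Big)\|f_S\|^2=O(\Var f/R^2).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
We may draw the columns with shared randomness. There are $2^{\poly(n)}$ inputs, so by Newman's argument \cite{Newman} a fixed list of $\poly(n)$ random strings serves all of them, with an arbitrarily small constant loss in success probability. The list can be found by exhaustive search, and only an $O(\log n)$ bit index must be announced or stored.

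In the broadcast model, the vertices announce their list sizes and the reports for $z$ and $z'$ in $\tO(R)$ rounds. A pair that shares a column in $z^{ij}$ but not in $z'$ contains the owner of slot $i$. That vertex can therefore compute every $\hat D_{ij}$, and it announces its part of the correction. By Lemma~\ref{lem:colorvar}, $R=\tO(\sqrt n/\epsilon)$ suffices.

In the \cc{}, the vertices broadcast their list sizes and the report for $z'$. They draw $n$ independent copies of $z$ and send one report to each machine. This takes $\tO(R)$ rounds. As in Theorem~\ref{thm:upper}, the output machine then collects the average of the $n$ copies of $Y$. Its mean squared error is $\tO(1/R^2)$, so $R=\tO(1/\epsilon)$ suffices.

In the streaming model, the first pass stores both reports, together with every edge that has an endpoint holding column $0$ in $z'$. This takes $\tO(nR)$ bits. The only entry still missing for $\hat D_{ij}$ is the one between the owners of $i$ and $j$. So $Y$ is an affine function of the edge indicators, with coefficients known after the first pass. The second pass evaluates it. We take $R=\tO(\sqrt n/\epsilon)$.
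\end{proof}

\subsubsection{A Note on Sampling}
To draw one sample, each vertex picks $\tO(1)$ uniform colors from its list and the times of its Glauber updates. With high probability it shares a picked color with only $\tO(1)$ neighbors. These choices and edges determine a run of the dynamics, implemented by rejection as above. They can be announced in $\tO(1)$ broadcast rounds or stored in one pass with $\tO(n)$ bits.

\subsection{Lower Bound for Local Gibbs Distributions}\label{sec:lower}
Let $W$ be a $K\times K$ Hadamard matrix, where $K$ is a power of two. Take a complete bipartite graph between $m$ \emph{readers} and $m$ \emph{sources}.
\begin{itemize}
\item Source $c$ holds $y_c\in\{\pm1\}^K$. Its allowed labels are $(j,y_{cj})$ for $j\in[K]$.
\item Reader $u$ holds $x_u\in\{\pm1\}^{m\times K}$. Its allowed labels are $(c,i,x_{uci})$ for $c\in[m]$ and $i\in[K]$. Such a label \emph{points to} $c$.
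\item The edge $uc$ has energy $1$ if its labels have the form $(c,i,a)$ and $(j,a')$ with $aW_{ij}a'=-1$. All other energies are zero, and all label pairs are allowed.
\end{itemize}
We take $\beta_0=0$ and $\beta_1=1/\log^2n$. The value $Z(0)$ does not depend on the input. Appendix~\ref{app:mix} shows that the mixing time is $O(\log n)$ on $[0,\beta_1]$.

Let $\kappa=\tanh(\beta_1/2)=\Theta(1/\log^2n)$. Fix the indices $j=(j_c)$ chosen by the sources, and sum over the labels of each reader separately. This shows that $Z(\beta_1)$ is a known constant times
\[\Phi=\E_j\prod_u\big(1+\kappa a_u(j)\big),\qquad a_u(j)=\frac1{mK}\sum_{c,i}x_{uci}W_{ij_c}y_{cj_c},\]
where $j$ is uniform. Let $M$ be the block diagonal orthogonal matrix with $m$ blocks $W/\sqrt K$, and put $J_u=x_u^\top My/\sqrt{mK}$. Then $\E_ja_u(j)=J_u/(K\sqrt m)$.

Take $x$ and $y$ uniformly at random, and expand the product defining $\Phi$ over sets $U$ of readers. The terms are orthogonal. Each $a_u(j)$ is an average of $mK$ independent signs, so by Jensen's inequality the term for $U$ has second moment at most $(\kappa^2/(mK))^{|U|}$. Therefore
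\begin{equation}\label{eq:phi}
\Phi=1+\frac\kappa K\Big(\frac1{\sqrt m}\sum_uJ_u+\zeta\Big),\qquad
\E\zeta^2\le\frac{K^2}{\kappa^2}\sum_{l\ge2}\frac{(\kappa^2/K)^l}{l!}\le\kappa^2=o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $n$ is even, by adding an isolated vertex if necessary. Let $\theta=\eta/4$, and let $c_0>0$ be a sufficiently small constant.

For the \cc{}, take $m=n/2$ and let $K$ be the largest power of two with $K\le c_0\kappa/\epsilon$. If there is none, the bound is trivial. We make the output machine a source. Suppose that counting takes $r$ rounds. Boost the success probability, apply (\ref{eq:phi}), and fix the coins. This gives a deterministic $O(r)$ round protocol that estimates $\sum_uJ_u$ within $3c_0\sqrt m$, with probability at least $1-\theta$ over the input.

Let $\Pi$ be the record of all messages. The inputs consistent with $\Pi$ form a product set, so the $x_u$ are independent given $(y,\Pi)$. Draw $x'$ independently from the same conditional distribution, and define $J'_u$ from $x'_u$ and $y$. The input $(x',y)$ is uniform and produces the same output. Hence
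\begin{equation}\label{eq:close}
\Pr\Big[\Big|\sum_u(J_u-J'_u)\Big|\le6c_0\sqrt m\Big]\ge1-2\theta .
\end{equation}

Call $u$ \emph{open} if $|J_u-J_u'|>\eta$. Given $y$, $\Pi$ and the absolute values of the differences, their signs are independent and uniform. By the Littlewood-Offord inequality \cite{Erdos}, a randomly signed sum with $l$ terms larger than $\eta$ lies in a given interval of length $2\eta$ with probability at most $l^{-1/2}$. So if at least $\theta m$ readers are open, the event in (\ref{eq:close}) has conditional probability at most
\[\frac{1+6c_0\sqrt m/\eta}{\sqrt{\theta m}}\le\theta\]
for small $c_0$ and large $m$. Thus at least $\theta m$ readers are open with probability at most $3\theta$. Some reader $u$ is then open with probability at most $4\theta=\eta$.

Let Alice hold $x_u$ and simulate $u$. Bob holds $y$, draws the inputs of the other readers, and simulates all other machines. They exchange $O(rn\log n)$ bits. Bob learns all of $\Pi$, so he can draw $x'_u$ and output $J'_u$. Lemma~\ref{lem:gh} with $N=mK$ gives $r=\Omega(K/\log n)$, as required.

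For the broadcast model, take $n/2$ disjoint copies of the instance with $m=1$. Let $K$ be the largest power of two with $K\le c_0\kappa\sqrt n/\epsilon$. Up to a known constant,
\[\ln Z(\beta_1)=\sum_u\ln(1+\kappa J_u/K).\]
The linear part of this sum is $\sigma J$, where $\sigma=\kappa\sqrt{n/2}/K\ge\epsilon/(2c_0)$ and $J$ has the form of Lemma~\ref{lem:gh} with $N=nK/2$. The remainder is a sum of independent terms. It has a known mean, and variance at most $\sum_u\E(\kappa J_u/K)^4=o(\sigma^2)$. Counting therefore estimates $J$ as the lemma requires. If Alice simulates the readers and Bob the sources, each broadcast round costs $O(n\log n)$ bits. Again $r=\Omega(K/\log n)$.
\end{proof}

\subsection{Lower Bounds for Colorings}
For colorings we hide the inner product in a count of short cycles. For a set $T$ of vertices, define
\[F(T)=\ln\frac{Z(G[T])}{q^{|T|}},\qquad w(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(U),\]
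where $Z$ counts proper $q$-colorings. By M\"obius inversion, $F(T)=\sum_{U\subseteq T}w(U)$.

\begin{lemma}\label{lem:w}
If $|T|=j\ge2$ and $q\ge16j$, then $|w(T)|\le j2^j(16j/q)^{j-1}$.
\end{lemma}
\begin{proof}
Regard $F$ and $w$ as functions of $z=1/q$. Sokal \cite{Sokal} proved that the roots of the chromatic polynomial of a graph of maximum degree $d$ have modulus at most $8d$. Now $F(U)$ is the sum of $\ln(1-\lambda z)$ over these roots $\lambda$ for $G[U]$. On the disk $|z|\le1/(16j)$ it is analytic and bounded by $j$. Hence $|w(T)|\le j2^j$ there. By the Schwarz lemma, it suffices to show that $w(T)$ vanishes to order at least $j-1$ at zero.

By inclusion-exclusion, $e^{F(U)}=\sum_{E'}z^{\operatorname{rank}(E')}\prod_{e\in E'}\tau_e$ with every $\tau_e=-1$. Here $E'$ ranges over the edge sets of $G[U]$, and its rank is the size of a spanning forest. Treat the $\tau_e$ as variables, and consider a monomial in the coefficient of $z^l$ in the logarithm. Its edge set has rank at most $l$, since rank is subadditive. Its edge set is also connected, since the logarithm is additive over components. So it touches at most $l+1$ vertices. The alternating sum defining $w(T)$ retains only monomials that touch all of $T$, which forces $l\ge j-1$.
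\end{proof}

\paragraph*{Construction}
Let $g\in\{3,4\}$. Choose a large constant $C$ and then a small constant $c_0$. Let $s$ be the largest power of two with
\[s\le c_0\min\{n,(n/\epsilon^2)^{1/(g-1)}\},\]
and put $q=Cs$. The graph consists of $m=\lfloor n/(gs)\rfloor$ disjoint clusters, together with isolated vertices. Each cluster has classes $V_1,\dots,V_g$ of size $s$, arranged in a cycle. Consecutive classes are joined according to an $s\times s$ sign matrix, in which $+1$ denotes an edge. Let $W$ be an $s\times s$ Hadamard matrix.
\begin{itemize}
\item If $g=3$, Alice's matrix joins $V_1$ to $V_2$, Bob's joins $V_2$ to $V_3$, and $W$ joins $V_3$ to $V_1$. We also make $V_2$ a clique.
\item If $g=4$, Alice's matrix joins $V_1$ to $V_2$, Bob's joins $V_3$ to $V_4$, and $W$ joins the other two consecutive pairs.
\end{itemize}
Over all clusters, Alice's and Bob's matrices form independent uniform vectors $x,y\in\{\pm1\}^N$ with $N=ms^2=\Theta(ns)$. The maximum degree is at most $3s$.

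\begin{lemma}\label{lem:cycles}
Alice and Bob must exchange $\Omega(ns)$ bits to approximate the number of $q$-colorings of this graph.
\end{lemma}
\begin{proof}
For a function $\varphi(x,y)$, define its cross part $\varphi^\times=\varphi-\E_x\varphi-\E_y\varphi+\E\varphi$. This is an orthogonal projection. The difference $\ln Z-(\ln Z)^\times$ is a function of $x$ plus a function of $y$. So with $O(\log n)$ further bits, the players learn $(\ln Z)^\times=\sum_Tw(T)^\times$ within $3\epsilon$. The sum is over sets $T$ contained in a cluster.

Call $T$ a \emph{transversal} if it has exactly one vertex in each class of a cluster. There are $ms^g$ transversals. If $T$ contains no transversal, then $w(T)$ depends on at most one of $x,y$, and $w(T)^\times=0$.

Suppose that $T$ is a transversal. Then $G[T]$ is a forest or a $g$-cycle. A forest with $l$ edges has $F=l\ln(1-1/q)$, and a $g$-cycle has $(q-1)^g+(-1)^g(q-1)$ colorings. So $w(T)$ is zero for a forest, and for a cycle it equals
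\[\gamma=\ln\big(1+(-1)^g(q-1)^{1-g}\big),\qquad|\gamma|=\Theta(q^{1-g}).\]
The indicator of a cycle is the product of $(1+a)/2$ over its $g$ matrix entries $a$. Its cross part is $2^{-g}$ times Alice's entry, Bob's entry, and the product of $1+W_{uv}$ over the $g-2$ public pairs.

Expand this last product and sum over the transversals. In a term that omits some $W_{uv}$, one index of Bob's matrix is summed freely. Alice can evaluate all such terms from the row and column sums of Bob's matrices, which cost $O(n\log s)=o(N)$ bits. The term containing every $W_{uv}$ is $\gamma2^{-g}s^{(g-2)/2}x^\top My$ for an orthogonal matrix $M$, because $W/\sqrt s$ is orthogonal. In the notation of Lemma~\ref{lem:gh}, it equals $\sigma J$ with
\[\sigma=\gamma\,2^{-g}\sqrt{ms^g}.\]

It remains to bound the sets with $|T|>g$. Suppose that $T\cap T'$ contains no transversal. Then $w(T)$ and $w(T')$ either share no coordinate of $x$ or share no coordinate of $y$. Conditioning on the other vector shows that $w(T)^\times$ and $w(T')^\times$ are orthogonal. Therefore
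\[\Big\|\sum_{|T|>g}w(T)^\times\Big\|^2\le\sum_{U\text{ transversal}}\Big(\sum_{T\supsetneq U}\|w(T)\|\Big)^2 .\]
By Lemma~\ref{lem:w} and the bound $j^j/(j-g)!\le e^jj^g$, the inner sum is at most
\[\sum_{j>g}\frac{(4s)^{j-g}}{(j-g)!}\,j2^j\Big(\frac{16j}q\Big)^{j-1}\le q^{1-g}\sum_{j>g}\frac{O(1)^j}{C^{\,j-g}}=O\Big(\frac{q^{1-g}}C\Big),\]
with absolute implied constants. So these sets contribute a random variable of norm $O(|\sigma|/C)$. For large $C$ it is at most $\eta|\sigma|/2$ in absolute value, with probability at least $1-\eta/2$.

With $C$ fixed, $|\sigma|=\Theta(\sqrt{n/s^{g-1}})$. For small $c_0$ this gives $3\epsilon\le\eta|\sigma|/2$. After boosting the success probability of counting to $1-\eta/2$, Alice estimates $J$ within $\eta$ with probability at least $1-\eta$. Lemma~\ref{lem:gh} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:colorlower}]
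The required surplus of colors holds once $C$ is large.

For (a), take $g=3$. Each class $V_2$ is a clique, so by symmetry we may fix its colors to be $1,\dots,s$. This divides the count by a known number. What remains is a list coloring instance on the classes $V_1$ and $V_3$, which we pad to $n$ vertices. Its graph is public, and its lists have size at least $q-s$. Alice knows the lists in $V_1$ and Bob knows those in $V_3$. They can simulate a broadcast round with $O(n\log n)$ bits, so Lemma~\ref{lem:cycles} gives $\Omega(s/\log n)$ rounds.

For (b), take $g=3$, and place Alice's edges and the public edges before Bob's edges in the stream. A $p$-pass algorithm is simulated by handing over its memory at most $2p$ times.

For (c), take $g=4$. The graph is bipartite. Alice knows every edge incident to $V_1\cup V_2$, and Bob knows every edge incident to $V_3\cup V_4$. They simulate broadcast rounds as in (a).
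\end{proof}

\section{Conclusion}
For fast mixing local Gibbs distributions on a known graph, we determined the round complexity of approximate counting up to logarithmic factors, in both the \cc{} and its broadcast version. On unknown graphs with a sufficient surplus of colors, we did the same for list colorings in the broadcast model and for $q$-colorings in streams. In each case counting can cost polynomially more than sampling.

Several questions remain. For ordinary $q$-colorings at constant $\epsilon$, the broadcast complexity lies between $\tilde\Omega(n^{1/3})$ and $\tO(n^{1/2})$. We do not know whether the term $\Delta$ in Theorem~\ref{thm:upper} can be removed for every local Gibbs distribution. Our \cc{} lower bound uses long private inputs and does not apply to $q$-colorings. Finally, our estimators average exponentially many terms, and it would be interesting to reach the same communication with efficient local computation.

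\appendix
\section{Fast Mixing for the Hard Instances}\label{app:mix}
\begin{lemma}
For large $n$ and $0\le\beta\le1/\log^2n$, the distributed Metropolis-Hastings chain with all vertices active has mixing time $O(\log n)$ on the instances of Section~\ref{sec:lower}.
\end{lemma}
\begin{proof}
Run two copies of the chain from arbitrary states for $2T$ transitions, where $T=\lceil3\log_2n\rceil$. Use the same proposals in both copies, and the same uniform random number for each edge test. Every acceptance factor is at least $1-\beta$. It equals one unless the reader's label in that factor points to the source on that edge.

A reader is involved in at most three factors different from one, so it accepts with probability at least $1-3\beta$. With probability $1-o(1)$, every reader has accepted a proposal in each copy by time $T$. The number of proposals pointing to a given source during the whole run has mean $2T$. By the Chernoff bound, it is at most $12T$ for every source with probability $1-o(1)$. Call a state \emph{spread} if at most $12T$ readers point to each source. We have shown that, with probability $1-o(1)$, both copies are spread from time $T$ to time $2T$.

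Consider one transition from a pair of spread states, and a vertex $v$ at which they disagree. The expected number of factors at $v$ that differ from one is $O(T)$. So with probability $1-O(\beta T)$, $v$ accepts in both copies and its disagreement disappears.

An agreeing vertex $w$ can come to disagree only through a factor that pairs its proposal with the current label of a disagreeing neighbor $v$. If $v$ is a reader, this concerns at most two sources. If $v$ is a source, it concerns the readers whose proposals point to $v$, and there is one of these in expectation. So $v$ creates at most $2\beta$ new disagreements in expectation.

While both copies remain spread, the expected number of disagreements is therefore at least halved in each transition. The copies differ at time $2T$ with probability at most $n2^{-T}+o(1)<1/4$.
\end{proof}
\end{document}
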